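# A Square-Root Burn-In for Linear Auto-Regressive Learning over Finite Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a linear auto-regression must be observed before its transition matrix, known to be one of $M$ candidates, can be recovered with Gramian-weighted error $O(\log M)$. For scaled orthogonal systems, order $\sqrt{\log M}$ mixing times (or independent trajectories) suffice in every dimension and are necessary in the worst case. Maximum likelihood needs order $\log M$. When the candidates are also symmetric we determine the minimax risk below this threshold as well. For one marginally stable trajectory it is of order $(\log M)^{3/2}$, against $(\log M)^2$ for maximum likelihood.

## 1 Introduction

Linear dynamical systems are the basic test case for learning from dependent data. With independent samples, choosing among $M$ models typically costs $\log M$. One hopes to pay the same price for an auto-regression when the error is weighted by the controllability Gramian. Ziemann (2024) states such a bound for the maximum likelihood estimator (MLE) over any finite class, with no condition on stability or trajectory length.

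Other analyses require a burn-in. The small-ball method of Simchowitz et al. (2018) cuts the trajectory into blocks, and over a finite class it asks for at least order $\log M$ of them (Chatzikiriakos and Iannelli, 2024). To see the full Gramian, each block must last a mixing time. Burn-in conditions also appear in Ziemann and Tu (2022) and Shekhtman et al. (2025). For unconstrained regression on $d$-dimensional dynamics, Tu et al. (2024) locate the transition at order $d$ trajectories. All of these upper bounds concern maximum likelihood or least squares.

We ask how much of the $\log M$ burn-in belongs to the problem and how much to the estimator. We answer this for scaled orthogonal systems, the benchmark family of Simchowitz et al. (2018), in which all candidates have the same Gramian.

Fix $\rho\in[1/2,1]$ and a class $\mathscr A\subset\rho\,\mathrm O(d)$ of at most $M$ matrices, containing $A_\star$. We observe $m\ge1$ independent trajectories $Z_{1:n}$ of
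$$Z_k=A_\star Z_{k-1}+W_k,\qquad Z_0=0,\qquad W_{1:n}\sim\mathcal N(0,I).$$
The loss is
$$L(\widehat A)=m\operatorname{tr}\Big((\widehat A-A_\star)^{\mathsf T}(\widehat A-A_\star)\sum_{k=1}^n\Gamma_k\Big),\qquad \Gamma_k=\sum_{j=0}^{k-1}A_\star^j(A_\star^j)^{\mathsf T}.$$
Put
$$H=\log M,\qquad \tau=\min\{n,(1-\rho)^{-1}\},\qquad N=mn/\tau .$$
Thus $N$ counts the mixing times observed, and $N=m$ when $\rho=1$.

Let $\mathfrak R_{\rm MLE}$ be the supremum of the MLE's expected loss over $d$, $\mathscr A$ and $A_\star$. Let
$$\mathfrak R=\sup_{d,\mathscr A}\ \inf_{\widehat A}\ \max_{A_\star\in\mathscr A}\mathbf E L(\widehat A),$$
and let $\mathfrak R_{\rm sym}$ be the same quantity restricted to classes of symmetric matrices. The symbols $\lesssim$ and $\asymp$ hide only universal constants.

**Theorem 1.1.** *Let $n\ge4$, $M\ge3$ and $H\le mn$. Then*
$$\mathfrak R_{\rm MLE}\asymp H\Big(1+\frac HN\Big),\qquad\qquad \mathfrak R_{\rm sym}\asymp H\Big(1+\frac{\sqrt H}N\Big).\tag{1.1}$$
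*If moreover $m\ge2$ or $N\ge\log H$, then*
$$\mathfrak R\lesssim H\Big(1+\frac{H}{N^2}\Big).\tag{1.2}$$

Five remarks are in order.

1) Since $\mathfrak R_{\rm sym}\le\mathfrak R\le\mathfrak R_{\rm MLE}$, risk $O(\log M)$ is attainable for all classes exactly when $N\gtrsim\sqrt{\log M}$. The MLE attains it exactly when $N\gtrsim\log M$.

2) For $m=1$, Theorem 1.1 of Ziemann (2024) would give $\mathfrak R_{\rm MLE}\le2\times10^4H$. By (1.1) that statement fails, and no other estimator satisfies it either. The total variation bound of Devroye et al. (2018) used in its proof controls only the minimum of the error and $1$, and this truncation cannot be dropped.

3) The idea that access to both $A$ and $A^{\mathsf T}$ buys a square root is due to Amsel et al. (2025). They learn from a finite matrix family with $\widetilde O(\sqrt{\log M})$ exact, adaptively chosen matrix-vector products. Our data are passive, noisy and dependent, and we reach the transpose by reversing time in simulations of each candidate.

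4) The gain depends on orthogonality. Proposition 5.1 shows that small rank-one perturbations force the MLE's rate on every estimator.

5) For non-symmetric classes below the threshold, our upper and lower bounds do not match, and we leave the exact rate open. We do not address computational cost.

## 2 Information-Theoretic Preliminaries

We write $d_{\rm KL}$ for the Kullback–Leibler divergence, $|\cdot|$ for the Euclidean norm, and $\|X\|_p=(\mathbf E|X|^p)^{1/p}$.

We use Fano's inequality in the following form. Suppose $M\ge3$ matrices have pairwise squared Frobenius distance at least $\delta$, and a uniformly chosen one has mutual information at most $H/8$ with the data. Then every estimator has worst-case mean squared Frobenius error at least $\delta/20$.

**Lemma 2.1** (Donsker and Varadhan, 1975). *For probability measures $\mu,\nu$ and bounded measurable $F$,*
$$\mathbf E_\mu F\le d_{\rm KL}(\mu\|\nu)+\log\mathbf E_\nu e^F.$$

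The next lemma is a form of the mismatched estimation identity of Verdú (2010). The estimator is the drift of Föllmer (1985).

**Lemma 2.2.** *Let $q$ be a finite mixture of nondegenerate Gaussians on $\mathbb R^d$. There is a randomized estimator $\widehat\theta_q$ such that, for every $\theta$ and $Y\sim\mathcal N(\theta,I)$,*
$$\mathbf E|\widehat\theta_q(Y)-\theta|^2=2\,d_{\rm KL}(\mathcal N(\theta,I)\|q).$$

*Proof.* Let $f$ be the density of $q$ with respect to $\mathcal N(0,I)$. Put $g(u,x)=\mathbf Ef(x+\sqrt{1-u}\,G)$ with $G\sim\mathcal N(0,I)$. Then $g(0,0)=1$ and $g$ solves the backward heat equation. It is a finite sum of exponentials of quadratics whose coefficients are continuous in $u\in[0,1]$, so $\nabla\log g$ grows at most linearly in $x$.

Let $Y_u$ be Brownian motion with drift $\theta$, and set $a_u=\nabla\log g(u,Y_u)$. Itô's formula gives
$$d_{\rm KL}(\mathcal N(\theta,I)\|q)=\frac{|\theta|^2}2-\mathbf E\log f(Y_1)=\frac{|\theta|^2}2-\mathbf E\int_0^1\Big(\langle a_u,\theta\rangle-\frac{|a_u|^2}2\Big)du=\frac12\mathbf E\int_0^1|a_u-\theta|^2du.$$
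Given $Y_1=Y$, the path is a Brownian bridge whose law does not involve $\theta$. Sample this bridge and output $a_u$ at a uniform time $u$. ∎

Suppose now that data arrive in $J$ blocks, generating a filtration $(\mathcal F_i)$, and that their laws under the candidates $B\in\mathscr A$ are mutually absolutely continuous. Let $\mathsf P_B^i$ be the law of block $i$ given $\mathcal F_{i-1}$ under $B$. Let $\pi_i$ be the posterior after $i$ blocks, starting from the uniform prior. Define
$$\mathsf Q^i=\sum_{C\in\mathscr A}\pi_{i-1}(C)\,\mathsf P_C^i,\qquad K(B)=\sum_{i=1}^Jd_{\rm KL}(\mathsf P_B^i\|\mathsf Q^i).\tag{2.1}$$
The bound $\mathbf EK(A_\star)\le H$ is classical (see Yang and Barron, 1999). We need a higher moment, which the argument of Garsia (1973) supplies.

**Lemma 2.3.** *Under $A_\star$ we have $\|K(A_\star)\|_4\lesssim H$.*

*Proof.* Let $\ell_i=-\log\pi_i(A_\star)\ge0$ and $\ell^*=\max_i\ell_i$. The process $e^{\ell_i}$ is a sum of likelihood ratios, hence a martingale with mean at most $M$. The maximal inequality gives $\mathbf P(\ell^*>H+x)\le e^{-x}$, so $\|\ell^*\|_4\lesssim H$.

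By Bayes' rule, the $i$-th term of $K(A_\star)$ is $k_i=\mathbf E[\ell_{i-1}-\ell_i\mid\mathcal F_{i-1}]$. Hence $\mathbf E[\sum_{j\ge i}k_j\mid\mathcal F_{i-1}]\le\ell_{i-1}$. In particular $0\le k_i\le\ell^*$, so all moments are finite. The partial sum $K_i=\sum_{j\le i}k_j$ is $\mathcal F_{i-1}$-measurable, and therefore
$$\mathbf EK_J^4\le4\,\mathbf E\sum_jk_jK_j^3=4\,\mathbf E\sum_i(K_i^3-K_{i-1}^3)\sum_{j\ge i}k_j\le4\,\mathbf E[K_J^3\ell^*].$$
Hölder's inequality yields $\|K_J\|_4\le4\|\ell^*\|_4$. ∎

## 3 Learning by Penalized Likelihood

For $A_\star\in\rho\,\mathrm O(d)$ we have $\Gamma_k=\gamma_kI$ with $\gamma_k=\sum_{j<k}\rho^{2j}$. Since $\rho^{2j}\ge1/16$ for $j\le\tau$, we get $\min\{k,\tau\}/16\le\gamma_k\le\tau$ for $k\le n$. Consequently
$$\tfrac1{32}N\tau^2\|\widehat A-A_\star\|_F^2\le L(\widehat A)\le N\tau^2\|\widehat A-A_\star\|_F^2.\tag{3.1}$$
Both the upper and the lower bounds are governed by the function
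$$\psi(s)=N\min\{\tau^2s^2,\tau s\},\qquad\text{which satisfies}\qquad N\tau^2s^2=\max\{\psi(s),\psi(s)^2/N\}.\tag{3.2}$$
Note that $\psi(s)\ge mns^2$ for $s\le1$, while $\psi(s)\le mns^2$ for $s\ge1$. We write $\bar\psi(s)=\psi(\min\{s,1\})$.

We first record a Laplace transform version of the block argument of Simchowitz et al. (2018). From now on the index $t$ labels a state in any of the $m$ trajectories.

**Lemma 3.1.** *Let $T$ consist of one run of at least $n/5$ consecutive states from each of at least $m/2$ trajectories. Let $\mathcal G$ be generated by the states preceding these runs and by the other trajectories. There is a universal $c>0$ such that every fixed matrix $V$ with $d$ columns and $s=\|V\|_F$ satisfies*
$$\mathbf E\Big[\exp\Big(-\sum_{t\in T}|VZ_t|^2\Big)\,\Big|\,\mathcal G\Big]\le e^{-c\bar\psi(s)}.$$
*If $\|V\|_{\rm op}\le2$, the right side may be replaced by $e^{-c(\psi(s)+mns^2)}$.*

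*Proof.* A Gaussian vector $G$ with covariance $\Sigma$ and arbitrary mean obeys
$$\mathbf Ee^{-|G|^2}\le\det(I+2\Sigma)^{-1/2}\le(1+2\operatorname{tr}\Sigma)^{-1/2}.$$
Suppose $0<s\le1$ and let $k=\lceil\min\{\tau,1/s\}/5\rceil$. The runs contain at least $|T|/(2k)$ disjoint pieces of length $k$. Given the past, the vectors $VZ_t$ in one piece are jointly Gaussian, with covariance of trace $s^2\sum_{j\le k}\gamma_j\ge s^2k^2/32$. As $sk\le2$, successive conditioning gives an exponent of at least
$$\frac{|T|}{4k}\log\Big(1+\frac{s^2k^2}{16}\Big)\gtrsim mns^2k\gtrsim\psi(s)\ge mns^2 .$$
For $s>1$, the first claim follows by applying this to $V/s$. For the second, pieces of length one give the exponent $\frac{|T|}2\log\det(I+2VV^{\mathsf T})\gtrsim mns^2\ge\psi(s)$. ∎

Let $p_B$ be the likelihood of all the data under $B$. Let $\mathcal E(B)=\sum_t|(B-A_\star)Z_t|^2$, summed over the states $Z_{1:n-1}$ of every trajectory. The following is a standard penalized likelihood argument, in the spirit of Zhang (2006).

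**Theorem 3.1.** *Let $\operatorname{pen}:\mathscr A\to[0,\infty)$ depend arbitrarily on the data, and let $\widehat A$ minimize $-\log p_B+\operatorname{pen}(B)$ over $\mathscr A$. With $\Delta=\widehat A-A_\star$,*
$$\mathcal E(\widehat A)+\operatorname{pen}(\widehat A)+\psi(\|\Delta\|_F)+mn\|\Delta\|_F^2\lesssim\operatorname{pen}(A_\star)+\Lambda,\tag{3.3}$$
*where $\Lambda\ge0$ is a random variable with $\|\Lambda\|_2\lesssim H$.*

*Proof.* Put $\mathcal M(B)=\sum_t\langle W_{t+1},(B-A_\star)Z_t\rangle$, so that $\log(p_{A_\star}/p_B)=\mathcal E(B)/2-\mathcal M(B)$. Write $\Psi(B)=\psi(s)+mns^2$ with $s=\|B-A_\star\|_F$, and define
$$\Lambda=\log\sum_{B\in\mathscr A}\Big(e^{\mathcal M(B)/2-\mathcal E(B)/8}+e^{c\Psi(B)-\mathcal E(B)}\Big).$$
The term $B=A_\star$ shows that $\Lambda\ge0$. The first exponential has mean one by successive conditioning, and the second has mean at most one by Lemma 3.1. Thus $\mathbf Ee^\Lambda\le2M$, which gives $\|\Lambda\|_2\lesssim H$.

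For every $B$ we have $\mathcal M(B)\le2\Lambda+\mathcal E(B)/4$. Optimality of $\widehat A$ then gives
$$\mathcal E(\widehat A)/4+\operatorname{pen}(\widehat A)\le\operatorname{pen}(A_\star)+2\Lambda.$$
Finally, $c\Psi(\widehat A)\le\Lambda+\mathcal E(\widehat A)$. ∎

Taking $\operatorname{pen}=0$ and using (3.1) and (3.2), we find that the MLE satisfies
$$\mathbf EL(\widehat A)\lesssim\min\{H+H^2/N,\ \tau H\}.\tag{3.4}$$
The term $H^2/N$ arises because $\psi$ is quadratic only up to height $N$, while the union bound costs $H$. We will replace that cost by $H/N$.

## 4 Compressing a Model by Time Reversal

Assume in this section that $\tau\ge40$. We split the data into a training part and a test set $T$.

- If $m=1$, the training part is $Z_{1:\lfloor n/4\rfloor}$ and $T=\{t:3n/4\le t<n\}$.
- If $m\ge2$, the training part is the first $\lfloor m/2\rfloor$ trajectories, and $T$ consists of the states $Z_{1:n-1}$ of the others.

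In both cases Lemma 3.1 applies to $T$, and the training part is $\mathcal G$-measurable.

Let $b=\lfloor\tau/8\rfloor\ge\tau/10$. Cut each training trajectory into consecutive blocks of length $2b$, discarding the remainder at its end. This leaves $J\ge N/3$ blocks, from which we define $K(B)$ by (2.1).

**Theorem 4.1.** *From the training part one can construct probability measures $\nu$ and $(\mu_B)_{B\in\mathscr A}$ on pairs $(y,C)\in\mathbb R^d\times\mathscr A$ with the following properties. For every $B$, we have $y\sim\mathcal N(0,I)$ under $\mu_B$, and*
$$d_{\rm KL}(\mu_B\|\nu)\lesssim\frac{K(B)}N,\qquad\qquad\mathbf E_{\mu_B}|(B-C)^{\mathsf T}y|^2\lesssim\frac{K(B)}{N\tau^2}.\tag{4.1}$$

Together with Lemma 2.3, this says that a random row $A_\star^{\mathsf T}y$ can be described to the target accuracy with about $H/N$ nats. A union bound of that size is affordable once $H/N\le N$.

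*Proof.* Hold the training data fixed. For a law $\mathsf P$ on blocks, let $\mathsf P^\ominus$ be the law of $(Z'-Z'')/\sqrt2$, where $Z',Z''$ are independent draws from $\mathsf P$. By data processing,
$$d_{\rm KL}\big((\mathsf P_B^i)^\ominus\,\|\,(\mathsf Q^i)^\ominus\big)\le2\,d_{\rm KL}(\mathsf P_B^i\|\mathsf Q^i).\tag{4.2}$$
The initial state cancels in the difference, so $X_{1:2b}\sim(\mathsf P_B^i)^\ominus$ is a trajectory of the system $B$ started at zero. In particular, $y_j=X_{j+1}/\sqrt{\gamma_{j+1}}$ is standard Gaussian.

We have $\mathbf EX_jX_{j+1}^{\mathsf T}=\gamma_jB^{\mathsf T}$ and $\gamma_{j+1}=1+\rho^2\gamma_j$. Gaussian conditioning and the Markov property therefore give
$$\sqrt{\gamma_{j+1}/\gamma_j}\;X_j\ \Big|\ X_{j+1:2b}\ \sim\ \mathcal N\big(\sqrt{\gamma_j}\,B^{\mathsf T}y_j,\ I\big).\tag{4.3}$$
Let $q_{ij}$ be the conditional law of the same vector under $(\mathsf Q^i)^\ominus$. It is a finite mixture of nondegenerate Gaussians.

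Apply the estimator of Lemma 2.2, with $q=q_{ij}$, to the vector in (4.3). Let $C_j\in\mathscr A$ minimize the distance from $\sqrt{\gamma_j}\,C^{\mathsf T}y_j$ to the resulting estimate. This projection at most doubles the error. Hence, under $(\mathsf P_B^i)^\ominus$,
$$\begin{aligned}\sum_{j=b}^{2b-1}\gamma_j\,\mathbf E|(B-C_j)^{\mathsf T}y_j|^2&\le8\sum_{j=b}^{2b-1}\mathbf E\,d_{\rm KL}\big(\mathcal N(\sqrt{\gamma_j}B^{\mathsf T}y_j,I)\,\|\,q_{ij}\big)&&\text{(Lemma 2.2)}\\&\le16\,d_{\rm KL}(\mathsf P_B^i\|\mathsf Q^i).&&\text{(backward chain rule and (4.2))}\end{aligned}\tag{4.4}$$

Draw $i\in\{1,\dots,J\}$ and $j\in\{b,\dots,2b-1\}$ uniformly and independently. Let $\mu_B$ be the law of $(y_j,C_j)$ when $X\sim(\mathsf P_B^i)^\ominus$, and let $\nu$ be its law when $X\sim(\mathsf Q^i)^\ominus$.

The randomized map $(i,j,X)\mapsto(y_j,C_j)$ does not involve $B$. Thus (4.2) gives $d_{\rm KL}(\mu_B\|\nu)\le2K(B)/J$. By (4.4), the mean squared error is at most $16K(B)/(Jb\gamma_b)$, and $Jb\gamma_b\gtrsim N\tau^2$. ∎

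## 5 Proof of the Main Result

**The upper bound (1.2).** If $N\ge H$ or $\tau<40$, the MLE suffices by (3.4). Otherwise write $|v|_T^2=\sum_{t\in T}\langle v,Z_t\rangle^2$, and let $\widehat A$ be the estimator of Theorem 3.1 with
$$\operatorname{pen}(B)=K(B)+\Big(\mathbf E_{\mu_B}\big|(B-C)^{\mathsf T}y\big|_T\Big)^2.$$
This penalty is a function of $B$, the class and the data.

*Step 1: the true system has a small penalty.* We claim that
$$\|\operatorname{pen}(A_\star)\|_2\lesssim H.\tag{5.1}$$
For $t\in T$ write $Z_t=\bar Z_t+\widetilde Z_t$, where $\bar Z_t$ is the conditional mean given the training part. Let $\mu=\mu_{A_\star}$ and $r=(A_\star-C)^{\mathsf T}y$. Let $u_C(y)=r/|r|$, taken to be zero if $r=0$, and put
$$\xi=\mathbf E_{y\sim\mathcal N(0,I)}\sum_{t\in T}\max_{C\in\mathscr A}\langle u_C(y),\bar Z_t\rangle^2 .$$
The triangle and Cauchy–Schwarz inequalities give
$$(\mathbf E_\mu|r|_T)^2\le2\,\mathbf E_\mu\sum_{t\in T}\langle r,\widetilde Z_t\rangle^2+2\,\xi\,\mathbf E_\mu|r|^2.\tag{5.2}$$

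Each $\widetilde Z_t$ is a centered Gaussian, independent of the training part, with covariance at most $\tau I$. Condition on the training part. By Minkowski's inequality and (4.1), the first term on the right of (5.2) has conditional $L^2$ norm at most
$$2\sqrt3\,mn\tau\,\mathbf E_\mu|r|^2\lesssim K(A_\star).$$

If $m\ge2$, then $\xi=0$. If $m=1$, at least $n/2$ steps separate $T$ from the training part, so $\bar Z_t$ is a centered Gaussian with covariance at most $\rho^n\tau I$. For fixed $y$, the maximum in $\xi$ runs over at most $M$ deterministic directions. The Gaussian maximal inequality and Minkowski's inequality give $\|\xi\|_4\lesssim N\tau^2H\rho^n$.

The assumption $N\ge\log H$ implies $H\rho^n\le e$. Indeed, either $N=1$ and $H\le e$, or $\tau=(1-\rho)^{-1}$ and $\rho^n\le e^{-N}$. By (4.1) and Hölder's inequality, the second term in (5.2) therefore has $L^2$ norm $\lesssim\|K(A_\star)\|_4$. Lemma 2.3 now proves (5.1).

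*Step 2: a lower tail bound for compressed rows.* For a pair $(y,C)$ put
$$v=\frac{(A_\star-C)^{\mathsf T}y}{\sqrt N},\qquad F(y,C)=\big(c\,\bar\psi(|v|)-|v|_T^2\big)_+,\qquad\Lambda'=\log\mathbf E_\nu e^F\ge0 .$$
Since $\nu$ is $\mathcal G$-measurable, Lemma 3.1 with $V=v^{\mathsf T}$ gives $\mathbf Ee^{\Lambda'}\le2$. Define
$$\Xi=\operatorname{pen}(A_\star)+\Lambda+N\Lambda'.$$
By (5.1) and $N\le H$, we have $\|\Xi\|_2\lesssim H$.

*Step 3: change of measure.* Hold all the data fixed. Let $\Delta=\widehat A-A_\star$, and now write $\mu=\mu_{\widehat A}$ and $r=(\widehat A-C)^{\mathsf T}y$, so that
$$\sqrt N\,v=r-\Delta^{\mathsf T}y.\tag{5.3}$$
Every term on the left of (3.3) is $\lesssim\Xi$. Therefore
$$\begin{aligned}\mathbf E_\mu F&\le d_{\rm KL}(\mu\|\nu)+\Lambda'\lesssim\Xi/N,&&\text{(Lemma 2.1 and (4.1))}\\ \tau^2\,\mathbf E_\mu|r|^2&\lesssim K(\widehat A)/N\lesssim\Xi/N,&&\text{(by (4.1))}\\ \mathbf E_\mu|r|_T&\le\operatorname{pen}(\widehat A)^{1/2}\lesssim\sqrt\Xi,&&\text{(definition of the penalty)}\\ \mathbf E_\mu|\Delta^{\mathsf T}y|_T^2&\le\mathcal E(\widehat A)\lesssim\Xi.&&(y\sim\mathcal N(0,I))\end{aligned}$$
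By the Paley–Zygmund inequality, $|\Delta^{\mathsf T}y|\ge\|\Delta\|_F/2$ with $\mu$-probability at least $3/16$. Since $3/16>4/32$, Markov's inequality provides a pair $(y,C)$ in this event at which each of the four quantities above is at most $32$ times its mean.

At this pair, (5.3) gives $|v|_T^2\lesssim\Xi/N$, and hence
$$c\,\bar\psi(|v|)\le F+|v|_T^2\lesssim\Xi/N.$$
Put $s=\|\Delta\|_F/\sqrt N$. By (5.3) again, $s\le4\max\{|v|,|r|/\sqrt N\}$. Since $\bar\psi$ is nondecreasing and $\bar\psi(4x)\le16\bar\psi(x)$,
$$\bar\psi(s)\le16\,\bar\psi(|v|)+16\,\tau^2|r|^2\lesssim\Xi/N.$$
Also $mns^2\lesssim\Xi/N$ by (3.3), so $\psi(s)\le\bar\psi(s)+mns^2\lesssim\Xi/N$. Now (3.1) and (3.2) yield
$$L(\widehat A)\le N\cdot N\tau^2s^2\lesssim\Xi+\Xi^2/N^2.$$
Taking expectations proves (1.2).

**The upper bound on $\mathfrak R_{\rm sym}$.** A symmetric candidate has the form $\rho R$ with $R=R^{\mathsf T}$ and $R^2=I$. We show that the learner can add damping to such a system without knowing $R$.

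Let $S$ be the $n\times n$ lower shift, so that $Z_{1:n}=(I-\rho S\otimes R)^{-1}W_{1:n}$. The invertible transformation
$$Y=\big((I-\rho^2S^2)\otimes I\big)Z_{1:n}=(I+\rho S\otimes R)W_{1:n}$$
produces a centered Gaussian vector with covariance
$$\Omega_\rho(R)=(I+\rho^2SS^{\mathsf T})\otimes I+\rho(S+S^{\mathsf T})\otimes R.\tag{5.4}$$
For $0<\rho'\le\rho$, direct expansion shows that
$$\Omega_{\rho'}(R)=\frac{\rho'}\rho\,\Omega_\rho(R)+\Big(1-\frac{\rho'}\rho\Big)(I-\rho\rho'SS^{\mathsf T})\otimes I.$$
The last term is positive semidefinite and does not depend on $R$. So we may rescale $Y$, add independent Gaussian noise, and invert the transformation with $\rho'$ in place of $\rho$. The result is an exact trajectory of the system $\rho'R$.

If $N\ge\sqrt H$, then $N\ge\log H$ and (1.2) gives risk $\lesssim H$. Otherwise set $\tau'=mn/\sqrt H\in[2,\tau)$ and $\rho'=1-1/\tau'\in[1/2,\rho)$. The simulated data contain $N'=\sqrt H$ mixing times. By (1.2) and (3.1), some estimator satisfies $mn\tau'\,\mathbf E\|\widehat R-R\|_F^2\lesssim H$. Therefore
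$$\mathbf EL(\rho\widehat R)\lesssim H\tau/\tau'=H^{3/2}/N.$$

**A divergence bound.** Both lower bounds in (1.1) use the symmetric orthogonal matrices
$$R_U=\begin{pmatrix}\sqrt{1-s^2}\,I_p&sU\\ sU^{\mathsf T}&-\sqrt{1-s^2}\,I_p\end{pmatrix},\qquad U\in\mathrm O(p),\quad0<s\le1.$$
We have $\det\Omega_\rho(R_U)=1$, because $I+\rho S\otimes R_U$ is unit lower triangular.

By (5.4), the average $\bar\Omega=\frac12(\Omega_\rho(R_U)+\Omega_\rho(R_{-U}))$ does not depend on $U$. It is a direct sum of $2p$ tridiagonal matrices $I+\rho^2SS^{\mathsf T}\pm\rho\sqrt{1-s^2}\,(S+S^{\mathsf T})$. Their pivots in Gaussian elimination are $1+x_k$, where
$$x_1=0,\qquad x_{k+1}=\rho^2\,\frac{x_k+s^2}{1+x_k}.$$
The right side is nondecreasing in $x_k$, and induction gives $0\le x_k\le\min\{s,\gamma_ks^2\}$. Hence
$$\frac m2\log\det\bar\Omega\le p\,mn\min\{s,\tau s^2\}=p\,\psi(s).\tag{5.5}$$
Since $\psi(1)=mn\ge H$, each choice of $s$ below lies in $(0,1]$.

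**The lower bound on $\mathfrak R_{\rm sym}$.** Let $p=\lceil\sqrt{8H}\rceil$ and let $U$ be Haar distributed on $\mathrm O(p)$. The moment $\mathbf E(\operatorname{tr}U)^k$ is the dimension of the space of invariant tensors in $(\mathbb R^p)^{\otimes k}$. This space is spanned by the pairings of the $k$ factors (Weyl, 1939), so the moments of $\operatorname{tr}U$ are at most those of a standard Gaussian. Chernoff's bound gives $\mathbf P(\operatorname{tr}U\ge p/2)\le e^{-p^2/8}\le1/M$.

A greedy choice therefore produces $M$ orthogonal matrices with pairwise squared Frobenius distance at least $p$. The corresponding systems $\rho R_U$ are at pairwise squared distance at least $ps^2/2$.

With respect to $\mathbb R^p\oplus\mathbb R^p$, the matrix $\bar\Omega$ is block diagonal and $\Omega_\rho(R_U)-\bar\Omega$ is block off-diagonal. The trace term in the Gaussian divergence thus vanishes, leaving
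$$d_{\rm KL}\big(\mathcal N(0,\Omega_\rho(R_U))\,\|\,\mathcal N(0,\bar\Omega)\big)=\tfrac12\log\det\bar\Omega .$$
By (5.5), the mutual information between a uniformly chosen system and the data is at most $p\,\psi(s)$. Choose $\psi(s)=H/(8p)$. Fano's inequality, (3.1) and (3.2) give
$$\mathfrak R_{\rm sym}\gtrsim p\,N\tau^2s^2=\max\Big\{\frac H8,\frac{H^2}{64pN}\Big\}\gtrsim H+\frac{H^{3/2}}N.$$

**The lower bound on $\mathfrak R_{\rm MLE}$.** Take $p=1$ and $\psi(s)=H/2$. Let $f_\pm$ be the densities of the data under $\rho R_{\pm1}$. By (5.5), their Hellinger affinity satisfies
$$\int\sqrt{f_+f_-}=(\det\bar\Omega)^{-m/2}\ge M^{-1/2}.$$
Negating the second state coordinate exchanges the two laws, and ties have probability zero. Le Cam's inequality then gives
$$\mathbf P_+(f_->f_+)=\frac12\int\min\{f_+,f_-\}\ge\frac14\Big(\int\sqrt{f_+f_-}\Big)^2\ge\frac1{4M}.$$

Let $A_\star$ be block diagonal with $M-1$ blocks $\rho R_{+1}$. Complete the class with the $M-1$ matrices obtained by changing one block to $\rho R_{-1}$. The blocks evolve independently, so the MLE errs with probability at least
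$$1-\Big(1-\frac1{4M}\Big)^{M-1}\ge1-e^{-1/6}.$$
Each error has squared Frobenius norm $8\rho^2s^2$. Thus $\mathfrak R_{\rm MLE}\gtrsim N\tau^2s^2\gtrsim H+H^2/N$. The matching upper bound is (3.4), and Theorem 1.1 follows. ∎

We finish by justifying the fourth remark. The next statement is a finite-class analogue of the regression lower bound of Tu et al. (2024).

**Proposition 5.1.** *Let $n\ge4$, $M\ge3$ and $H\le mn$. There are $M$ matrices satisfying $A_j^2=\rho^2I$ on which every estimator has worst-case expected loss $\gtrsim H+H^2/N$. Each is a rank-one perturbation, of norm at most $\sqrt{H/(mn)}$, of one symmetric scaled orthogonal matrix.*

*Proof.* Choose $\psi(s)=H/8$, so that $mns^2\le H$, and let
$$A_j=\begin{pmatrix}\rho I_M&0\\ s\,e_j^{\mathsf T}&-\rho\end{pmatrix},\qquad j=1,\dots,M.$$
Then $A_j^2=\rho^2I$. Keeping only even powers shows that $\Gamma_k\succeq\frac12\gamma_kI$, so the lower bound in (3.1) survives up to a factor of two.

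Write $Z_k=(X_k,\zeta_k)$ with $\zeta_k$ scalar. The data are equivalent to the process $X$, whose law does not depend on $j$, together with
$$\eta_k=\zeta_k+\rho\zeta_{k-1}=s\langle e_j,X_{k-1}\rangle+w_k,$$
where $w$ is white noise independent of $X$. The law of $\eta$ is the same Gaussian for every $j$. So the mutual information between a uniform $j$ and the data is at most the differential entropy of $\eta$ minus that of $w$. With $S$ of size $n-1$, this difference is
$$\frac m2\log\det\big((I-\rho S)(I-\rho S)^{\mathsf T}+s^2I\big).$$
The pivots are $1+x_k$, with $x_1=s^2$ and $x_{k+1}=s^2+\rho^2x_k/(1+x_k)$. Induction gives $x_k\le\min\{2s,\gamma_ks^2\}$, so the information is at most $\psi(s)=H/8$. The pairwise squared distances equal $2s^2$. Fano's inequality and (3.2) complete the proof. ∎
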